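# Convergence of most continuous descent methods for path-differentiable and approximately convex functions, without coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a locally Lipschitzian function which is bounded from below and is either path-differentiable on a finite-dimensional space or approximately convex on a Banach space. For all continuous descent vector fields outside a set which is σ-porous in the uniform metric, we estimate the time that approximate trajectories spend away from the approximate critical points of $f$. The admissible error depends neither on the time horizon nor on the initial point. We do not assume that $f$ is coercive or Lipschitzian on bounded sets, or that the trajectories are bounded. If the set of critical values has empty interior, then for most bounded continuous fields this time is finite even on an infinite horizon, and the values of $f$ converge when the errors vanish.

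*Mathematics Subject Classification.* 37L99, 47J35, 49J52, 54E52, 90C26.

*Key words and phrases.* Approximately convex function, descent method, Lyapunov function, path-differentiable function, porous set.

## 1. Introduction

Throughout, $(X,\|\cdot\|)$ is a nonzero real Banach space and $f:X\to\mathbb R$ is locally Lipschitzian and bounded from below. We write $f^0(x,h)$ and $\partial f(x)$ for Clarke's directional derivative and generalized gradient [10], and put
$$\Xi(x)=\inf_{\|h\|=1}f^0(x,h),\qquad \sigma(x)=\max\{0,-\Xi(x)\}=\min\{\|l\|_*:l\in\partial f(x)\}.$$
Since $f^0$ is jointly upper semicontinuous, $\sigma$ is lower semicontinuous. Hence, for $\epsilon>0$, the sets
$$\mathrm{Cr}(f)=\{\sigma=0\},\qquad \mathrm{Cr}_\epsilon(f)=\{\sigma\le\epsilon\},\qquad B_\epsilon=\{x:d(x,\mathrm{Cr}_\epsilon(f))\ge\epsilon\}$$
are closed. Here $d$ is the distance to a set, with $d(x,\emptyset)=\infty$. Lebesgue measure is denoted by $\mu$.

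Let $\mathcal A$ consist of the mappings $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. Its continuous, bounded, and bounded continuous members form the sets $\mathcal A_c$, $\mathcal A_b$ and $\mathcal A_{bc}$. All four are convex cones, and they are complete in the strong metric
$$\rho_s(U,V)=\frac{\sup_x\|Ux-Vx\|}{1+\sup_x\|Ux-Vx\|}\qquad(\infty/\infty=1).$$
A subset $E$ of one of these spaces is *porous* if there are $\alpha,r_0>0$ such that, for every $V$ in the space and every $r\in(0,r_0]$, some closed ball of radius $\alpha r$, centered within distance $r$ of $V$, misses $E$. A countable union of porous sets is *σ-porous*. A property holds for *most* fields if it holds outside a σ-porous set.

For $\gamma>0$, a *$\gamma$-trajectory* of $V$ is a curve $x$ of class $W^{1,1}_{\rm loc}$, defined on $[0,T]$ or on $[0,\infty)$, such that
$$\|x'(t)-V(x(t))\|\le\gamma\quad\text{a.e.}$$
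A curve $x\in W^{1,1}_{\rm loc}([0,\infty);X)$ is a *trajectory with vanishing errors* if this holds with a function $\gamma(t)\to0$ in place of $\gamma$. If $V\in\mathcal A_{bc}$, then $\gamma$-trajectories on $[0,\infty)$ start from every point, because $V$ is a uniform limit of locally Lipschitzian fields [15].

Reich and Zaslavski [19] call $V\in\mathcal A$ *regular* if $f^0(x,Vx)$ is bounded above by a negative constant on each set $\{\|x\|\le n,\ \Xi(x)<-1/n\}$. They proved that most fields are regular under two assumptions:

- **A(i)** For each $\epsilon>0$, $\sigma$ is bounded away from zero on the closure of $\{\Xi<-\epsilon\}$.
- **A(ii)** $f$ is Lipschitzian on bounded sets.

Aizicovici, Reich and Zaslavski studied exact trajectories of regular fields in [1] and approximate ones in [2]. Their main result on the latter is as follows.

**Theorem 1.1** ([2, Theorem 3.1]). *Let A(ii) hold, let $f(x)\to\infty$ as $\|x\|\to\infty$, and let $V$ be regular. Given $K_0,\epsilon>0$, there are $N_0,\tilde K>0$ with the following property. For each $T\ge N_0$ there is $\gamma>0$ such that every $\gamma$-trajectory on $[0,T]$ with $\|x(0)\|\le K_0$ satisfies $\|x(t)\|\le\tilde K$ and $\mu\{t:\Xi(x(t))<-\epsilon\}\le N_0$.*

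They deduced that, along a *bounded* trajectory with vanishing errors, the times at which $\Xi(x(t))<-\epsilon$ have density zero [2, Theorem 3.3]. Their later paper [3] treats convex functions.

In finite dimensions, perturbed descent dynamics are usually analyzed for bounded trajectories under a Sard-type condition [4, 12]. Without such a condition, statements in the sense of time averages are obtained in [8] for bounded subgradient sequences. Persistent errors in the subgradient method are studied in [6], whose main theorems concern Lipschitzian, coercive, semialgebraic functions.

The proof of Theorem 1.1 bounds the effect of an error on $f$ by the size of the error times a Lipschitz constant of $f$. Coercivity and A(ii) supply this constant. Our aim is to dispense with it, for two classes of functions.

The function $f$ is *path-differentiable* if, for every $x\in W^{1,1}(0,T;X)$ and almost every $t$,
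$$(f\circ x)'(t)=l(x'(t))\quad\text{for all }l\in\partial f(x(t)).\tag{1.1}$$
This notion is due to Valadier and to Bolte and Pauwels; see [7]. On $\mathbb R^d$ it covers all locally Lipschitzian functions which are Clarke regular, semialgebraic, or definable in an o-minimal structure.

The function $f$ is *approximately convex* [17] if, for each $\eta>0$, every point has a ball around it on which
$$f((1-t)z+tz')\le(1-t)f(z)+tf(z')+\eta t(1-t)\|z-z'\|,\qquad t\in[0,1].$$
Examples are $C^1$ functions and compositions $h\circ F$, with $h$ continuous and convex and $F$ of class $C^1$. Our assumption is:

**(H)** Either $\dim X<\infty$ and $f$ is path-differentiable, or $X$ is arbitrary and one of $f$, $-f$ is approximately convex.

Under (H), Theorem 3.1 gives the following for most continuous fields. For each $\epsilon>0$ there is $N$, and then for each $\delta>0$ there is $\gamma>0$, such that all $\gamma$-trajectories, of any length and from any initial point, satisfy
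$$\mu\{t\in[0,T]:x(t)\in B_\epsilon\}\le N[f(x(0))-\inf(f)]+2+\delta T.$$
If A(i) holds, then $B_\epsilon$ may be replaced by $\{\Xi<-\epsilon\}$. The choice $\delta=1/T$ gives a time estimate as in Theorem 1.1, without coercivity or A(ii). Keeping $\delta$ fixed gives the density theorem for unbounded trajectories as well.

If the set of critical values has empty interior, then the term $\delta T$ disappears from the estimate for $B_\epsilon$, for most bounded continuous fields (Theorem 4.1). This applies to every locally Lipschitzian semialgebraic function which is bounded from below.

Theorem 1.1 does not assume (H), and it applies to every regular field. Moreover, the porosity in [19] also holds for uniform convergence on bounded sets. Our conclusions fail for general Lipschitzian functions, for general regular fields, and in this weaker topology (Section 5).

The main new tool is Proposition 2.3. It approximates $f$ by a function whose rate of increase is arbitrarily small on a ball of directions of *fixed* radius, centered at a continuous descent field of $f$ of norm at most one. Section 2 is devoted to this construction, Section 3 to three convergence theorems, Section 4 to the Sard-type condition, and Section 5 to examples.

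## 2. Auxiliary results

For a locally Lipschitzian $g$, let $\ell_g(x)$ be the infimum of the Lipschitz constants of $g$ on neighborhoods of $x$. Then $\ell_g$ is upper semicontinuous and $g^0(x,e)\le\ell_g(x)\|e\|$. If $x\in W^{1,1}(0,T;X)$, then $g\circ x$ is absolutely continuous and, almost everywhere,
$$(g\circ x)'(t)=\lim_{h\to0}\frac{g(x(t)+hx'(t))-g(x(t))}{h}\le g^0(x(t),x'(t)).\tag{2.1}$$

The first lemma is standard. Part (b) is the usual construction of a pseudo-gradient field; see [9].

**Lemma 2.1.** *(a) If $l<u$ are real functions on $X$, with $l$ upper and $u$ lower semicontinuous, then $l<\beta<u$ for some continuous $\beta$.*

*(b) Let $q(x,w)$ be upper semicontinuous in $x$ and convex in $w$. Suppose that for each $x$ there is $w$ with $\|w\|\le1$, $q(x,w)<0$, and either $w=0$ or $f^0(x,w)<0$. Then some $W\in\mathcal A_{bc}$ satisfies $\|Wx\|\le1$ and $q(x,Wx)<0$ for all $x$.*

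*Proof.* In both parts, a value which is admissible at a point remains admissible on a neighborhood of it. Combine these constant values by a locally finite continuous partition of unity, and use convexity. □

We shall use Smirnov's decomposition theorem [20], in the form given in [18, Corollary 3.3]. Let $\Lambda$ be an $\mathbb R^d$-valued measure, supported in a compact set $K\subset\mathbb R^d$, whose distributional divergence is a finite measure. Then there is a finite positive measure $\pi$ on the Lipschitzian curves $\chi:[0,1]\to K$, with $\int\mathrm{length}(\chi)\,d\pi<\infty$, such that
$$\int p\cdot d\Lambda=\int\!\!\int_0^1p(\chi(t))\cdot\chi'(t)\,dt\,d\pi(\chi)\tag{2.2}$$
for all Lipschitzian $p$. Both sides define finite vector measures, so (2.2) holds for all bounded Borel $p$.

Smooth approximations whose gradients are close to the graph of $\partial f$ are constructed in [11], and approximations whose gradients are tangent to a stratification in [13]. The next lemma imposes a constraint which only one subgradient at each point needs to satisfy. The separation argument is in the spirit of Sullivan [21]. Decomposition into curves was combined with path-differentiability in [8].

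**Lemma 2.2.** *Let $f$ be path-differentiable on the Euclidean space $(\mathbb R^d,|\cdot|)$, and let $\xi(x)$ be the element of least norm in $\partial f(x)$. Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be an open set whose sections $\Gamma(x)$ are convex and contain $\xi(x)$. Then for every continuous $\eta:\mathbb R^d\to(0,\infty)$ there is $g\in C^\infty(\mathbb R^d)$ such that*
$$|g(x)-f(x)|<\eta(x),\qquad d(\nabla g(x),\Gamma(x))<\eta(x)\qquad\text{for all }x.$$

*Proof.* The mapping $\xi$ is locally bounded. It is Borel, since its graph $\{(x,p):p\in\partial f(x),\ |p|\le\sigma(x)\}$ is Borel. Fix a closed ball $K$, and let $\mathcal P$ be the convex set of continuous $p:K\to\mathbb R^d$ with $p(x)\in\Gamma(x)$ for all $x\in K$.

*Step 1. For every finite positive measure $m$ on $K$, $\xi$ lies in the $L^1(m)$-closure of $\mathcal P$.*

Let $\delta>0$. By Lusin's theorem, the restriction of $\xi$ to some compact $C\subset K$ with $m(K\setminus C)<\delta$ is continuous. Each $x\in K$ has a neighborhood $O_x$ such that $\xi(x)\in\Gamma(y)$ for $y\in O_x$, and $|\xi(y)-\xi(x)|<\delta$ for $y\in O_x\cap C$. (If $x\notin C$, take $O_x$ disjoint from $C$.) A finite partition of unity subordinate to these sets gives $p=\sum\varphi_i\xi(x_i)\in\mathcal P$, with $|p|\le\sup_K|\xi|$ on $K$ and $|p-\xi|\le\delta$ on $C$. This proves the claim.

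*Step 2. The pair $(f,0)$ lies in the closure, in $C(K)\times C(K;\mathbb R^d)$, of the convex set*
$$\{(g,\nabla g-p):g\in C^\infty(\mathbb R^d),\ p\in\mathcal P\}.$$

Otherwise there are a signed measure $\nu$ and a vector measure $\Lambda$ on $K$ such that
$$\int g\,d\nu+\int(\nabla g-p)\cdot d\Lambda\ge\int f\,d\nu+1$$
for all such $g$ and $p$. Since $g$ ranges over a vector space, $\int g\,d\nu=-\int\nabla g\cdot d\Lambda$, that is, $\operatorname{div}\Lambda=\nu$. By Step 1,
$$-\int\xi\cdot d\Lambda\ge\int f\,d\nu+1.\tag{2.3}$$
Formula (2.2) gives
$$\int g\,d\nu=-\int[g(\chi(1))-g(\chi(0))]\,d\pi$$
for smooth $g$, and hence, by uniform approximation, for $g=f$. By (1.1) and (2.2), the right-hand side for $g=f$ equals $-\int\xi\cdot d\Lambda$. This contradicts (2.3).

*Step 3.* Take a smooth locally finite partition of unity $\{\varphi_i\}_{i\ge1}$ on $\mathbb R^d$, with $\varphi_i$ supported in a closed ball $K_i$. Choose $\delta_i>0$ with
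$$\delta_i(1+\max|\nabla\varphi_i|)<2^{-i}\min_{K_i}\eta.$$
Step 2 gives a smooth $g_i$ and a selection $p_i$ of $\Gamma$ with $|g_i-f|\le\delta_i$ and $|\nabla g_i-p_i|\le\delta_i$ on $K_i$. Put $g=\sum\varphi_ig_i$. Then $|g-f|<\eta$ and $\sum\varphi_i(x)p_i(x)\in\Gamma(x)$. Moreover,
$$\nabla g-\sum\varphi_ip_i=\sum\varphi_i(\nabla g_i-p_i)+\sum(g_i-f)\nabla\varphi_i$$
has norm less than $\eta$. □

**Proposition 2.3.** *Assume (H). There is $\theta\in(0,1]$ with the following property. Let $Y:X\to X$, $b:X\to\mathbb R$ and $\zeta:X\to(0,\infty)$ be continuous, with $f^0(x,Yx)\le b(x)$ for all $x$. Then there are a locally Lipschitzian $g$ and $W\in\mathcal A_{bc}$ such that, for all $x\in X$ and $\|e\|\le\theta$,*
$$\|Wx\|\le1,\quad|g(x)-f(x)|\le\zeta(x),\quad g^0(x,Yx)\le b(x)+\zeta(x),\quad g^0(x,Wx+e)\le\zeta(x).\tag{2.4}$$

*Proof.* We may assume that $\zeta\le1$. By Lemma 2.1(b), it suffices to find $g$ which satisfies the second and third inequalities in (2.4), and for which each $x$ admits a vector $w$ with
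$$\|w\|\le1,\qquad g^0(x,w)+\theta\ell_g(x)<\zeta(x),\qquad w=0\ \text{ or }\ f^0(x,w)<0.\tag{2.5}$$

**Case 1: $X=\mathbb R^d$ and $f$ is path-differentiable.** Choose a Euclidean norm and $\theta$ so that $\|v\|\le|v|\le\|v\|/\theta$. Define
$$\Gamma(x)=\{p:\ f^0(x,-p)+|p|^2<\zeta(x)^2/2,\ \ p\cdot Yx<b(x)+\zeta(x)/2\}.$$
The set $\Gamma$ is open and has convex sections. Since $\xi(x)$ is the projection of $0$ onto $\partial f(x)$, we have $f^0(x,-\xi(x))=-|\xi(x)|^2$. Also, $\xi(x)\cdot Yx\le b(x)$. Thus $\xi(x)\in\Gamma(x)$.

Let $L$ be a continuous majorant of the Euclidean local Lipschitz constant of $f$. Every $p\in\Gamma(x)$ satisfies $|p|\le L(x)+1$. On the ball $|p|\le L(x)+2$, the function $f^0(x,-p)+|p|^2$ is $(3L(x)+4)$-Lipschitzian in $p$. Apply Lemma 2.2 with
$$\eta(x)=\frac{\zeta(x)^2}{2(3L(x)+4+|Yx|)}.$$
We obtain a smooth $g$ with $|g-f|\le\zeta$ and
$$f^0(x,-\nabla g(x))+|\nabla g(x)|^2<\zeta(x)^2,\qquad\nabla g(x)\cdot Yx<b(x)+\zeta(x).$$
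Note that $\theta\ell_g(x)\le|\nabla g(x)|$. If $|\nabla g(x)|<\zeta(x)$, then (2.5) holds with $w=0$. Otherwise it holds with $w=-\nabla g(x)/|\nabla g(x)|$.

**Case 2: $f$ is approximately convex.** We take $\theta=1/2$ and use a Moreau envelope [16] whose parameter varies slowly with the point.

Put $\eta=\zeta/5$ and $X_0=\emptyset$. For $n\ge1$, let $X_n$ be the set of points $x$ such that, for all $y,z,z'$ in the open ball $B(x,1/n)$ and all $t\in[0,1]$,
$$|f(z)-f(z')|\le n\|z-z'\|,\quad f^0(z,Yy)\le b(y)+\eta(y),\quad\|Yy\|\le n,\quad\eta(y)\ge1/n,\tag{2.6}$$
$$f((1-t)z+tz')\le(1-t)f(z)+tf(z')+\eta(y)t\|z-z'\|.\tag{2.7}$$
The sets $X_n$ are closed, they cover $X$, and $X_n\subset\operatorname{int}X_{n+1}$. Put $c_n=1/(16n^4)$ and
$$\lambda(y)=\sup_{n\ge1}c_n\min\{1,d(y,X\setminus X_n)\}>0,$$
$$\Phi(y,\lambda,u)=f(y+\lambda u)+\lambda\|u\|^2,\qquad g(y)=\inf\{\Phi(y,\lambda(y),u):\|u\|\le\lambda(y)^{-1/2}\}.$$

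Fix $x$, and let $n$ be the least index with $x\in X_n$. On the neighborhood $\Omega=B(x,1/(4n))\setminus X_{n-1}$ of $x$, the function $\lambda(\cdot)$ is at most $c_n$ and is $c_n$-Lipschitzian. For $y\in\Omega$, all the points $y+\lambda(y)u$ in the definition of $g(y)$ lie in $B(x,1/(2n))$. Therefore
$$\Phi(y,\lambda(y),u)\ge f(y)+\lambda(y)\|u\|(\|u\|-n).$$
Comparison with $u=0$ shows that the infimum may be taken over $\|u\|\le n$, or equally over $\|u\|\le2n$. It also shows that
$$0\le f(x)-g(x)\le c_nn^2\le\eta(x).$$
For $y\in\Omega$, $0<\lambda\le c_n$ and $\|u\|\le2n$, the function $\Phi$ is $n$-Lipschitzian in $y$ and $6n^2$-Lipschitzian in $\lambda$. Hence $g$ is Lipschitzian on $\Omega$.

From now on write $\eta=\eta(x)$ and $\lambda=\lambda(x)$, and note that $6n^2c_n\le\eta/n$. Put
$$m=\lim_{\delta\downarrow0}\ \sup\{\|u\|:\|u\|\le n,\ \Phi(x,\lambda,u)\le g(x)+\delta\}.$$
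Let $y_k\to x$, let $t_k\downarrow0$, and let $\{v_k\}$ be bounded. Put $\lambda_k=\lambda(y_k)$, and choose $u_k$ with $\|u_k\|\le n$ and $\Phi(y_k,\lambda_k,u_k)\le g(y_k)+t_k^2$. Then $\Phi(x,\lambda,u_k)\to g(x)$, so $\limsup\|u_k\|\le m$. For large $k$ and any $u_k'$ with $\|u_k'\|\le2n$,
$$\frac{g(y_k+t_kv_k)-g(y_k)}{t_k}\le Q_k+\frac\eta n\|v_k\|+t_k,\tag{2.8}$$
where
$$Q_k=\frac{\Phi(y_k+t_kv_k,\lambda_k,u_k')-\Phi(y_k,\lambda_k,u_k)}{t_k}.$$
We use (2.8) in three ways.

First, take $v_k=Yx$ and $u_k'=u_k$. By (2.6) and (2.1), applied along a segment, $Q_k\le b(x)+\eta$ for large $k$. Since $\|Yx\|\le n$, we get $g^0(x,Yx)\le b(x)+2\eta$, which gives the third inequality in (2.4).

Second, take arbitrary unit vectors $v_k$ and $u_k'=u_k-t_kv_k/\lambda_k$. The terms containing $f$ cancel, so $Q_k\le2\|u_k\|+t_k/\lambda_k$. Thus
$$\ell_g(x)\le2m+\eta.\tag{2.9}$$

Third, fix $u$ with $\|u\|\le n$, and take $v_k=u$ and $u_k'=(1-\alpha_k)u_k$, where $\alpha_k=t_k/\lambda_k$. Then
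$$y_k+t_ku+\lambda_ku_k'=(1-\alpha_k)(y_k+\lambda_ku_k)+\alpha_k(y_k+\lambda_ku).$$
By (2.7) and the inequality $(1-\alpha_k)^2\le1-\alpha_k$, valid for large $k$,
$$Q_k\le\frac{f(y_k+\lambda_ku)-\Phi(y_k,\lambda_k,u_k)}{\lambda_k}+\eta\|u-u_k\|.$$
Consequently,
$$g^0(x,u)\le\frac{f(x+\lambda u)-g(x)}\lambda+\eta(2\|u\|+m).\tag{2.10}$$
Applying (2.7) with $z$ near $x$ and $z'=z+\lambda u$, and using $g(x)\le f(x)$, we also get
$$f^0(x,u)\le\frac{f(x+\lambda u)-g(x)}\lambda+\eta\|u\|.\tag{2.11}$$

If $m\le\eta$, then (2.9) gives (2.5) with $w=0$. Suppose that $m>\eta$. Choose $u^j$ with $\|u^j\|\le n$, $\|u^j\|\to m$ and $\Phi(x,\lambda,u^j)\to g(x)$. For $u=u^j$, the fraction in (2.10) and (2.11) tends to $-m^2$. Hence, for large $j$, the vector $w=u^j/\|u^j\|$ satisfies
$$f^0(x,w)<0,\qquad g^0(x,w)<-m+4\eta.$$
Together with (2.9), this gives $g^0(x,w)+\ell_g(x)/2<5\eta=\zeta(x)$. So (2.5) holds.

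**Case 3: $-f$ is approximately convex.** Case 2 did not use the lower bound on $f$, and $(-f)^0(x,-v)=f^0(x,v)$. Apply Case 2 to $-f$ and $-Y$, and change the signs of the resulting $g$ and $W$. □

For $V\in\mathcal A$, put
$$\tau_V(x)=\big(1+\sup\{\|Vy\|:\|y-x\|\le1\}\big)^{-1}.$$
Since $V$ is bounded on bounded sets, $\tau_V$ has a positive continuous minorant.

Let $\beta,\omega:X\to\mathbb R$ be continuous, with $\beta<\sigma$ and $\omega>0$. Denote by $\mathcal G(\beta,\omega)$ the set of $U\in\mathcal A_c$ for which there are $c,\gamma\in(0,1]$ and a locally Lipschitzian $g$ such that
$$|g-f|\le c\,\omega\tau_U,\qquad g^0(x,Ux+e)\le-c\beta(x)\quad\text{for all }x\in X,\ \|e\|\le\gamma.\tag{2.12}$$
By (2.1), every $\gamma$-trajectory of such a field satisfies, for $s\le t$,
$$f(x(t))-f(x(s))\le-c\int_s^t\beta(x(r))\,dr+c(\omega\tau_U)(x(s))+c(\omega\tau_U)(x(t)).\tag{2.13}$$

**Proposition 2.4.** *Under (H), the complement of $\mathcal G(\beta,\omega)$ is porous in $\mathcal A_c$ and in $\mathcal A_{bc}$.*

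*Proof.* By Lemma 2.1(a), there is a continuous $\beta_1$ with $\beta<\beta_1<\sigma$. If $\sigma(x)=0$, then $\beta_1(x)<0$. If $\sigma(x)>0$, then some unit vector $w$ satisfies $f^0(x,w)<\min\{0,-\beta_1(x)\}$. Lemma 2.1(b) therefore gives $W_0\in\mathcal A_{bc}$ with $\|W_0x\|\le1$ and $f^0(x,W_0x)\le-\beta_1(x)$.

Let $V$ belong to either space, let $r\in(0,1/2]$, and put $c=r/2$. Apply Proposition 2.3 with $Y=V+cW_0$, $b=-c\beta_1$, and a positive continuous function
$$\zeta\le\tfrac c2\min\{\beta_1-\beta,\ \omega\tau_V\}.$$
We obtain $g$ and $W$. The field $Z=Y+cW$ lies in the same space as $V$, and $\rho_s(Z,V)\le r$.

Let $U$ be a field of this space with $\rho_s(U,Z)\le\theta r/8$. Then $\|Ux-Zx\|\le\theta c/2$ and $\|Ux-Vx\|\le1$ for all $x$. Thus $\tau_U\ge\tau_V/2$, and so $|g-f|\le c\omega\tau_U$.

Put $\gamma=\theta c/2$. If $\|e\|\le\gamma$, then $Ux+e=Yx+c(Wx+e')$ with $\|e'\|\le\theta$. By (2.4),
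$$g^0(x,Ux+e)\le-c\beta_1(x)+2\zeta(x)\le-c\beta(x).$$
Hence $U\in\mathcal G(\beta,\omega)$. □

## 3. Three convergence theorems

**Theorem 3.1.** *Assume (H), and let $B\subset X$ be closed, with $\inf_B\sigma>0$. For most $V\in\mathcal A_c$, and for most $V\in\mathcal A_{bc}$, there is $N>0$ with the following property.*

*For each $\delta>0$ there is $\gamma>0$ such that, for every $T>0$, every $\gamma$-trajectory of $V$ on $[0,T]$ satisfies*
$$f(x(t))\le f(x(0))+\delta(1+t),\qquad t\in[0,T],\tag{3.1}$$
$$\mu\{t\in[0,T]:x(t)\in B\}\le N[f(x(0))-f(x(T))]+2+\delta T.\tag{3.2}$$

One may always take $B=B_\epsilon$. Under A(i), and in particular for $f\in C^1$, one may take the closure of $\{\Xi<-\epsilon\}$. Both families increase as $\epsilon$ decreases, so a single σ-porous exceptional set serves for all $\epsilon>0$. If A(i), A(ii) and coercivity all hold, then the choice $\delta=1/T$ recovers both conclusions of Theorem 1.1 for these fields.

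*Proof.* Choose $\epsilon\in(0,1]$ with $\sigma>\epsilon$ on $B$, and an open set $O\supset B$ whose closure $C$ lies in the open set $\{\sigma>\epsilon\}$. The function
$$\omega(x)=\min\big\{1,\max\{d(x,B),d(x,X\setminus O)\}\big\}$$
is continuous and positive. By Lemma 2.1(a), there are continuous functions $\beta_n<\sigma$ such that $\beta_n>\epsilon$ on $C$ and $\beta_n>-1/n$ on $X$.

By Proposition 2.4, most fields lie in all the sets $\mathcal G(\beta_n,\epsilon\omega/n)$, $n\ge1$. Fix such a field $V$, with constants $c_n,\gamma_n$ as in (2.12). Put
$$\kappa=c_4\epsilon,\qquad N=4/\kappa.$$
Given $\delta>0$, choose $n\ge\max\{8/\kappa,N/\delta\}$, and let $\gamma=\min\{\gamma_4,\gamma_n\}$.

Let $x$ be a $\gamma$-trajectory on $[0,T]$, and put $h(t)=(\omega\tau_V)(x(t))\le1$. For $s\le t$, inequality (2.13) with index $n$ gives
$$f(x(t))-f(x(s))\le\frac{t-s+h(s)+h(t)}n.\tag{3.3}$$
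With index $4$, it gives
$$f(x(t))-f(x(s))\le-\kappa(t-s)+\frac\kappa4[h(s)+h(t)]\quad\text{if }x([s,t])\subset C.\tag{3.4}$$
Since $1/n\le\delta/4$, inequality (3.3) implies (3.1).

If $x([0,T])\subset O$, then (3.4) yields $4T\le N[f(x(0))-f(x(T))]+2$, and (3.2) follows. Assume from now on that this is not the case.

The set $\{t:x(t)\in B\}$ is compact, so it meets only finitely many components of the relatively open set $\{t:x(t)\in O\}$. Let $I_1,\dots,I_k$ be their closures, and let $S=\sum_j\mu(I_j)$. We claim that
$$h(t)\le\mu(I_j)\qquad\text{for }t\in I_j.\tag{3.5}$$
Indeed, $x(I_j)$ meets both $B$ and $X\setminus O$. Hence $\|x(t')-x(t)\|\ge\omega(x(t))$ for some $t'\in I_j$. Choose such a $t'$ nearest to $t$. Between $t$ and $t'$, the curve stays within distance $1$ of $x(t)$, so its speed is at most $1/\tau_V(x(t))$. Therefore $|t'-t|\ge h(t)$, which proves (3.5).

By (3.4) and (3.5), the function $f\circ x$ drops by at least $\kappa\mu(I_j)/2$ across $I_j$. Apply (3.3) on the $k+1$ complementary intervals, some of which may be degenerate. At their endpoints, bound $h$ by (3.5), except at the initial endpoint $0$ and the final endpoint $T$, where we use $h\le1$. Adding all these inequalities, we find that
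$$f(x(T))-f(x(0))\le-\frac{\kappa S}2+\frac{T+2+2S}n\le-\frac SN+\frac{T+2}n.$$
Since $N/n\le\min\{\delta,1/2\}$ and $\mu\{t:x(t)\in B\}\le S$, we obtain (3.2). □

**Theorem 3.2.** *Let (H) hold, let $B$ be as in Theorem 3.1, and let $V$ have the property stated there. Then every trajectory of $V$ with vanishing errors, bounded or not, satisfies*
$$\lim_{T\to\infty}\mu\{t\in[0,T]:x(t)\in B\}/T=0.$$

*Proof.* Let $\delta>0$, and take $\gamma$ from Theorem 3.1. After some time $t_0$ the errors are at most $\gamma$. Applying (3.2) to $x(t_0+\cdot)$, we get, for $T>t_0$,
$$\mu\{t\in[0,T]:x(t)\in B\}\le t_0+N[f(x(t_0))-\inf(f)]+2+\delta T.$$
Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. □

When the fields are allowed to be discontinuous, a stronger estimate has a simpler proof. Trajectories of such fields need not exist from every initial point.

**Theorem 3.3.** *Assume (H). For every $V$ outside a porous subset of $\mathcal A$ (respectively, $\mathcal A_b$), there is $\gamma>0$ such that every $\gamma$-trajectory on every interval $[0,T]$ satisfies*
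$$\gamma\int_0^T\sigma(x(t))\,dt\le f(x(0))-f(x(T)).$$
*In particular, $\mu\{t:\Xi(x(t))<-\epsilon\}\le[f(x(0))-\inf(f)]/(\gamma\epsilon)$ for all $\epsilon>0$.*

*Proof.* We first check that (H) implies (1.1). If $f$ is approximately convex, then the defining inequality, applied with $z$ near $x$ and $z'=z+hv$, gives
$$f^0(x,v)\le\liminf_{h\downarrow0}\frac{f(x+hv)-f(x)}h.$$
By (2.1), $f^0(x(t),\pm x'(t))\le\pm(f\circ x)'(t)$ almost everywhere, and (1.1) follows. Property (1.1) is unchanged when $f$ is replaced by $-f$.

For each $x$, choose $Wx$ with $\|Wx\|\le1$ and $f^0(x,Wx)\le-\sigma(x)/2$. Given $V$ and $r\in(0,1]$, put $Z=V+rW$ and $\gamma=r/8$. Then $\rho_s(Z,V)\le r$. If $\rho_s(U,Z)\le r/16$, then every $\gamma$-trajectory of $U$ satisfies $\|x'(t)-Z(x(t))\|\le r/4$ almost everywhere. Using (1.1) with a subgradient of norm $\sigma(x(t))$, we get
$$(f\circ x)'(t)\le-\tfrac r2\sigma(x(t))+\tfrac r4\sigma(x(t))\le-\gamma\sigma(x(t)).$$
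Integration shows that every such $U$ has the required property. □

## 4. Functions satisfying a Sard-type condition

In this section we add the following assumption.

**(S)** The set $f(\mathrm{Cr}(f))$ has empty interior.

It holds for functions of class $C^d$ on $\mathbb R^d$, by the Morse–Sard theorem, and for semialgebraic and definable functions [5].

The use of noncritical levels as barriers is familiar from [4, 12]. For persistent errors of size $\gamma$, the barriers in [6, Lemma 4] are the levels outside the closure of $f(\mathrm{Cr}_\gamma(f))$. Here a barrier only has to contain no critical point. The infimum of $\sigma$ over it may be zero, and no Palais–Smale condition is needed.

**Theorem 4.1.** *Assume (H) and (S). Most $V\in\mathcal A_{bc}$ have the following property.*

*For each $\epsilon>0$ there are $\gamma,N>0$ such that every $\gamma$-trajectory, on a finite or an infinite interval, satisfies*
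$$f(x(t))\le f(x(s))+\epsilon\qquad\text{for all }s\le t,\tag{4.1}$$
*and the set $\{t:x(t)\in B_\epsilon\}$ is covered by at most $N[1+f(x(0))-\inf(f)]$ intervals of length $1$.*

*Proof. Step 1.* Let $\kappa=1/k$, where $k$ is a natural number. By (S), for each integer $j$ we can choose a noncritical value $a_j\in(j\kappa,(j+1)\kappa)$. The set $A=\{a_j:j\in\mathbb Z\}$ is closed, and $\sigma>0$ on $f^{-1}(A)$. By Lemma 2.1(a), there is a continuous $\beta<\sigma$ which is positive on $f^{-1}(A)$. Then
$$\omega(x)=\tfrac12\min\big\{\kappa,\ d(f(x),A)+\max\{\beta(x),0\}\big\}$$
is continuous and positive. Let $V\in\mathcal G(\beta,\omega)$, with $g$ and $\gamma$ as in (2.12). In particular, $|g-f|\le\omega$.

If $g(x)\in A$, then $\beta(x)>0$. Indeed, otherwise
$$d(f(x),A)\le\omega(x)\le d(f(x),A)/2,$$
so $f(x)\in A$, which forces $\beta(x)>0$.

By (2.1) and (2.12), along a $\gamma$-trajectory the function $g\circ x$ is therefore strictly decreasing near every time at which its value lies in $A$. Thus it cannot cross a point of $A$ upwards. Every open interval of length $2\kappa$ meets $A$, so $g(x(t))\le g(x(s))+2\kappa$ for $s\le t$. Hence
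$$f(x(t))\le f(x(s))+3\kappa.$$
Applying Proposition 2.4 for each $k$, we conclude that for most $V$ and every $\Delta>0$ there is $\gamma>0$ such that all $\gamma$-trajectories satisfy
$$f(x(t))\le f(x(s))+\Delta\qquad\text{for }s\le t.\tag{4.2}$$

*Step 2.* It suffices to consider the countably many values $\epsilon=1/k$. Put
$$C=\{x:d(x,\mathrm{Cr}_\epsilon(f))\ge\epsilon/2\},$$
and choose a continuous $\beta<\sigma$ with $\beta>\epsilon$ on $C$. Most $V\in\mathcal A_{bc}$ have the property of Step 1 and lie in $\mathcal G(\beta,1/n)$ for all $n$. Fix such a field. Put
$$h=\frac\epsilon{2(1+\sup_x\|Vx\|)},$$
choose $n\ge4/(\epsilon h)$, and let $c,\gamma$ be the corresponding constants in (2.12). Put $\Delta=c\epsilon h/4$, and decrease $\gamma$ so that (4.2) holds. Since $\Delta\le\epsilon$, this gives (4.1).

Suppose that $x(t)\in B_\epsilon$ and that $t+h$ lies in the domain of the $\gamma$-trajectory $x$. Then $x([t,t+h])\subset C$, and (2.13) gives
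$$f(x(t+h))\le f(x(t))-c\epsilon h+2c/n\le f(x(t))-2\Delta.\tag{4.3}$$
Let $t_1$ be the first time at which $x$ lies in $B_\epsilon$, and let $t_{j+1}$ be the first such time in $[t_j+h,\infty)$, as long as these times exist. By (4.2) and (4.3),
$$f(x(t_1))\le f(x(0))+\Delta,\qquad f(x(t_{j+1}))\le f(x(t_j))-\Delta.$$
So there are at most $2+[f(x(0))-\inf(f)]/\Delta$ times $t_j$. The intervals $[t_j,t_j+h]$ cover $\{t:x(t)\in B_\epsilon\}$, and $h\le1$. We may take $N=2/\Delta$. □

**Theorem 4.2.** *Assume (H) and (S), and let $V$ have the property in Theorem 4.1. Along every trajectory with vanishing errors, $f(x(t))$ has a finite limit and*
$$\lim_{t\to\infty}d(x(t),\mathrm{Cr}_\epsilon(f))=0\qquad\text{for every }\epsilon>0.$$
*In particular, every norm cluster point of $x(t)$ as $t\to\infty$ is critical.*

*Proof.* For each $\epsilon>0$, Theorem 4.1 applies to a tail of $x$. By (4.1), $f\circ x$ is bounded, and its upper and lower limits differ by at most $\epsilon$. Hence it converges.

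For $0<\epsilon'\le\epsilon$, the set $\{t:x(t)\in B_{\epsilon'}\}$ is bounded. Thus, for large $t$,
$$d(x(t),\mathrm{Cr}_\epsilon(f))\le d(x(t),\mathrm{Cr}_{\epsilon'}(f))<\epsilon'.$$
A cluster point therefore belongs to all the closed sets $\mathrm{Cr}_\epsilon(f)$, whose intersection is $\mathrm{Cr}(f)$. □

## 5. Examples

**Example 5.1.** *Assumption (H) cannot be omitted from Theorems 3.1 and 3.2, even for coercive functions on $\mathbb R^2$ which satisfy A(i) and A(ii).*

We use a classical construction of a function with a maximal generalized gradient. Let $E\subset\mathbb R$ be a measurable $1$-periodic set with $\mu(E\cap[0,1])=1/2$, such that $E$ and its complement have positive measure in every interval. A primitive $\varphi$ of $2\cdot1_E-1$ is bounded, and $\partial\varphi\equiv[-1,1]$. On the Euclidean plane, put
$$F(u,v)=\sqrt{1+(u-\sin v^2)^2}+v^2,\qquad f(u,v)=F(u,v)+\varphi(3v^2).$$
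Then
$$\partial f=\{F_u\}\times[F_v-6|v|,\ F_v+6|v|],\qquad|F_u|\le1,\qquad|F_v|\le4|v|.$$
Hence $\sigma=|F_u|$ is continuous, and A(i) holds. Coercivity and A(ii) are clear.

Let $V=(V_1,V_2)\in\mathcal A_{bc}$ be bounded by $M$. The descent condition reads
$$F_uV_1+F_vV_2+6|v||V_2|\le0,$$
so $|V_2|\le M/(2|v|)$. Put $v(t)=(1+t)^{2/3}$, and let $u$ be a global solution of $u'=V_1(u,v(t))$, which exists by Peano's theorem. Then $x=(u,v)$ is a trajectory with vanishing errors.

Consider the intervals $J_k=\{t:2\pi k\le v(t)^2\le2\pi(k+1)\}$. Their lengths tend to zero, and so does the oscillation of $u$ on them. The ratio of the maximum to the minimum of $(v^2)'$ on $J_k$ tends to one.

Let $k$ be large. If $u\le0$ at the left endpoint of $J_k$, then $|u-\sin v^2|\ge1/2$ on the part of $J_k$ where $\sin v^2\ge1/\sqrt2$. Otherwise the same holds where $\sin v^2\le-1/\sqrt2$. Consequently, $x(t)$ lies in the closed set $B=\{\sigma\ge1/\sqrt5\}$ on a set of times of lower density at least $1/4$.

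Thus the conclusions of Theorems 3.1 and 3.2 fail for *every* field in $\mathcal A_{bc}$, which is a nonempty open subset of $\mathcal A_c$.

**Example 5.2.** *For continuous fields, the closed set $B$ cannot in general be replaced by $\{\Xi<-\epsilon\}$.*

Let $f(x)=|x|$ on $\mathbb R$. Every $V\in\mathcal A_c$ vanishes at $0$. So, for every $\gamma>0$, a sufficiently small nonzero constant is a $\gamma$-trajectory, and $\Xi=-1$ along it.

**Example 5.3.** *Theorem 3.1 does not hold for all regular fields, nor generically for uniform convergence on bounded sets.*

Let $f(x)=x^2$ on $\mathbb R$, and let $B=\{|x|\ge1\}$. Applied to constant curves, (3.2) with $\delta=1/2$ forces $\inf_B|V|>0$. This fails for the regular field $Vx=-x/(1+x^2)$.

Moreover, each set $\{V\in\mathcal A_c:\inf_B|V|<1/n\}$ is open for uniform convergence on bounded sets. It is also dense, as multiplication by cut-off functions shows. Hence the conclusion fails on a dense $G_\delta$ set in that topology.

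**Example 5.4.** *Assumption (S) cannot be omitted from Theorem 4.1, and the term $\delta t$ cannot be omitted from (3.1).*

We exploit the failure of Sard's theorem in infinite dimensions; compare [14]. On $X=L^4(0,1)$, let
$$f(x)=\int_0^1F(x(s))\,ds,\qquad F(u)=u^2(u-2)^2/4.$$
This function is smooth and coercive. The indicator functions $p_a=1_{[0,a]}$, $0\le a\le1$, form an arc of critical points, and $f(p_a)=a/4$.

Let $V\in\mathcal A_c$ and $h\in X$. Divide the inequality $f'(p_a+th)V(p_a+th)\le0$ by $t>0$ and let $t\to0$. This gives
$$\int_0^1F''(p_a)\,h\,Vp_a\,ds\le0.$$
Since $h$ is arbitrary, $F''(0)=2$ and $F''(1)=-1$, it follows that $Vp_a=0$.

For each $\gamma>0$, the open set $\{x:\|Vx\|<\gamma/2\}$ therefore contains a polygonal path from $p_0$ to $p_1$. Traversed with speed $\gamma/2$, this path is a $\gamma$-trajectory along which $f$ rises by $1/4$.
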